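# The Limiting Loss of a Drifting Game: Convergence and Undecidability on the Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire asked whether there is a general method for characterizing the loss bound of a drifting game as the number of rounds grows. We settle how far such a method can go for games that satisfy his assumptions, have finitely many integer moves, and have positive drift.

For every bounded loss function, the bound converges along residue classes of the horizon. Its limit is a floor that no shepherd with many chips can appreciably beat. When the goal is to bring the chips into a finite set, convergence is exponentially fast, and for rational drift and the $l_1$, $l_2$ or $l_\infty$ norm the floor can be computed to any accuracy.

An exact characterization, however, is impossible. In the Euclidean plane, with a goal of three adjacent points, no algorithm distinguishes games in which the shepherd eventually saves a fixed positive fraction of the chips from games in which it can never save one. On the line, it is decidable whether a positive fraction can be saved.

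**Keywords:** drifting games, boosting, potential functions, undecidability

## 1. Introduction

We study what happens when a drifting game is played for a long time. In these games, introduced by Schapire (2001) as a generalization of Freund's (1995) majority-vote game, a shepherd tries to steer a flock of chips to positions of low loss. The chips are moved by an adversary, who has to follow the shepherd's directions only weakly and on average. Schapire's OS algorithm guarantees a loss of at most $\phi_0(0)$, a quantity defined by a recursion with one step per round, and this is essentially optimal for large flocks.

Schapire solved the recursion in several cases. He also gave an example, with an interval as the goal, in which extra rounds make the bound worse. Among his open problems is to find a general method for characterizing $\phi_0(0)$ as the number of rounds $T$ grows.

We treat this problem for *lattice games*: games satisfying Schapire's assumptions in which the moves form a finite subset of $\mathbb Z^n$ and the drift $\delta$ is positive. They are defined in Section 2. In Section 4, we show that $\phi_0(0)$ always converges along residue classes of $T$. The limit, which we call the *floor*, is approached from below by an increasing sequence of lower bounds, at an exponential rate that does not depend on the loss function.

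In Section 5, we show that the floor cannot be determined exactly. From any Turing machine, we build a lattice game in the Euclidean plane whose goal consists of three adjacent points. If the machine runs forever, the adversary can keep every chip out of the goal, whatever the numbers of chips and rounds. If it halts, OS saves a fixed positive fraction of the chips in all sufficiently long games. It is therefore undecidable even whether Schapire's bound is ever nontrivial.

Section 6 shows that this lower bound is sharp in two respects. For finite goals, rational drift and the three standard norms, the floor can be approximated to any additive accuracy. On the line, it is decidable whether a positive fraction can be brought into a finite goal. We also compute the floor of Schapire's example.

Earlier asymptotic work concerns particular losses or vanishing drift. Freund and Opper (2002) derived a diffusion limit for small $\delta$. Wang and Kohn (2022) found the limiting loss of four one-dimensional threshold games in which the drift or the threshold is scaled with $T$. Mukherjee and Schapire (2010, 2013) solved games arising in expert prediction and multiclass boosting. We know of no earlier limit theorem for general losses at fixed positive drift, and of no earlier undecidability result for drifting games. The closest analogue of our limit theorem is the large-time theory of viscous Hamilton–Jacobi equations with bounded data (Gilding, 2005). There the noise is a fixed Brownian motion, whereas ours is chosen by the adversary and may be degenerate.

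The closest analogue of our lower bound concerns robot games, in which two players take turns adding vectors from their own lists. These are decidable on the line (Arul & Reichert, 2013) and undecidable in the plane (Niskanen, Potapov, & Reichert, 2016). Larsson and Wästlund (2013) simulated cellular automata by subtraction games, and we also simulate a cellular automaton. Two difficulties are particular to our setting. The shepherd has no moves of its own and can only select a half-space, with every direction available. And a single halting computation must yield a fraction of the flock that stays bounded away from zero as the flock and the horizon grow.

## 2. Lattice games

A drifting game is played for $T$ rounds with $m$ chips, all starting at the origin. In each round the shepherd names a vector $w_i\in\mathbb R^n$ for each chip $i$. The adversary then adds a move $z_i\in B$ to the position of each chip, subject to
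$$\sum_i w_i\cdot z_i\ \ge\ \delta\sum_i\|w_i\|_p .$$
The shepherd's loss is the average of a function $L$ over the final positions.

We call this a *lattice game* if $B\subset\mathbb Z^n$ is finite, $\delta>0$, $L$ takes values in $[0,1]$, and for some $\mu>0$,
$$\max_{z\in B}w\cdot z\ge(\delta+\mu)\|w\|_p\qquad\text{for all }w. \tag{1}$$
Condition (1) is Schapire's Assumption 3. His other two assumptions, that $L$ is bounded and that moves have norm at most one, hold after a change of scale.

Define
$$\Psi f(s)=\min_{w\in\mathbb R^n}\max_{z\in B}\bigl(f(s+z)+w\cdot z-\delta\|w\|_p\bigr),\qquad u_k=\Psi^kL. \tag{2}$$
Thus $u_k$ is the potential with $k$ rounds left, and $\phi_0(0)=u_T(0)$. We use the following results of Schapire (2001).

- **(S1)** The minimum in Eq. (2) is attained, and OS has loss at most $u_T(0)$ for every $m$ (his Lemma 1 and Theorem 2).
- **(S2)** For each $\eta>0$ there is $m_0$, depending only on $\eta,B,\delta,p$, with the following property. Given $m\ge m_0$ chips in any positions and any weights, the adversary has a legal reply after which the average of $u_k$ over the chips is at least the previous average of $u_{k+1}$ minus $\eta$ (his Eq. (22) and its proof).

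We write $|\cdot|$ for the Euclidean norm and $r=\max_{z\in B}|z|$. Let $q$ be the exponent dual to $p$, and let $K$ and $K'$ be the $l_q$-balls about the origin of radii $\delta$ and $\delta+\mu/2$. Then $K$ contains the Euclidean ball of radius $\delta_0=\delta/\sqrt n$.

By Eq. (1), the convex hull of $B$ contains the $l_q$-ball of radius $\delta+\mu$. Mixing in a little of the uniform distribution on $B$, we find $\kappa>0$ such that every $a\in K'$ is the mean of a distribution $\nu_a$ on $B$ whose probabilities are all at least $\kappa$.

The next lemma is a variant of Schapire's Lemma 5. It says that the shepherd chooses the mean of a move and the adversary chooses its distribution.

**Lemma 1.** *With $\nu$ ranging over distributions on $B$,*
$$\Psi f(s)=\min_{a\in K}\ \max_{\nu\text{ with mean }a}\ \mathrm E_{z\sim\nu}f(s+z).$$

**Proof:** Substitute $-\delta\|w\|_p=\min_{a\in K}(-w\cdot a)$ in Eq. (2) and exchange the two minima. For fixed $a$, linear programming duality identifies $\min_w\max_z\bigl(f(s+z)+w\cdot(z-a)\bigr)$ with the stated maximum. □

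In particular, $\Psi$ is monotone, commutes with translations, and satisfies $\Psi(cf+c')=c\Psi f+c'$ for $c\ge0$. Write $jB$ for the set of sums of $j$ moves. Taking $\nu=\nu_a$ repeatedly gives
$$\Psi^jf(s)\ge\kappa^jf(s+x)\qquad\text{for }f\ge0,\ x\in jB. \tag{3}$$

As on the line with moves $\pm1$, there may be parity constraints. Let $\Lambda$ be the group generated by differences of moves. It has finite index in $\mathbb Z^n$. Fix a move $z_0$ and a coset $\Gamma$ of $\Lambda$, and put $\Gamma_k=\Gamma-kz_0$. This is the set of positions from which $k$ moves lead into $\Gamma$. The sequence $\Gamma_k$ is periodic, and for $\Gamma=tz_0+\Lambda$ the condition $0\in\Gamma_T$ selects a residue class of horizons containing $t$.

We need a standard fact about sumsets (compare Khovanskii, 1992).

**Lemma 2.** *For all large $j$, every $x\in jz_0+\Lambda$ with $x/j\in K'$ belongs to $jB$.*

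**Proof:** Put $n_z=\lfloor j\nu_{x/j}(z)\rfloor\ge j\kappa-1$, $i=j-\sum_z n_z$ and $x'=x-\sum_z n_zz$. Then $0\le i\le|B|$ and $|x'|\le r|B|$, so the pair $(i,x')$ lies in a finite set independent of $j$. Since $x'\in iz_0+\Lambda$, we can fix for each such pair integers $n'_z$ with $\sum n'_z=i$ and $\sum n'_zz=x'$. For large $j$, all the numbers $n_z+n'_z$ are nonnegative. □

## 3. Relation to the one-chip game

A *pen* is a finite set $A\subset\mathbb Z^n$. Its loss function is $0$ on $A$ and $1$ elsewhere. For such a loss, define
$$A_k=\{s\in\mathbb Z^n:u_k(s)<1\},\qquad B_v=\{z\in B:v\cdot z\ge\delta\}\quad(\|v\|_p=1).$$

**Lemma 3.** *We have $A_0=A$, and $s\in A_{k+1}$ if and only if $s+B_v\subseteq A_k$ for some $v$. If $0\notin A_T$, then for every $m$ the adversary can make all chips finish outside the pen.*

**Proof:** Suppose that $s+B_v\subseteq A_k$, and take $w=tv$ in Eq. (2) with $t>0$ small. The terms with $z\in B_v$ are below $1$ because $u_k(s+z)<1$. The other terms are below $1$ because $v\cdot z<\delta$. Hence $s\in A_{k+1}$.

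If there is no such $v$, then for every $w$, including $w=0$, some move $z$ satisfies $w\cdot z\ge\delta\|w\|_p$ and $s+z\notin A_k$. Hence $u_{k+1}(s)=1$. Making such a move for each chip in each round is legal, which proves the last claim. □

Together with (S1), this shows that $A_k$ is the set of positions from which a single chip can be penned in exactly $k$ rounds.

## 4. The floor and its analysis

For an arbitrary loss function, let
$$\ell_k=\inf_{s\in\Gamma_k}u_k(s).$$
By monotonicity of $\Psi$, this sequence is nondecreasing. Once the shepherd may choose where the chips start, extra time never helps. We call $\ell_\infty=\lim_k\ell_k$ the *floor* of the game for the coset $\Gamma$.

**Theorem 4.** *In every lattice game there are $C$ and $\rho<1$, depending only on $B$, $\delta$ and $p$, such that:*

1. *$0\le\ell_\infty-\ell_k\le C\rho^k$ for all $k$.*
2. *For each $s$, $u_T(s)\to\ell_\infty$ as $T\to\infty$ through horizons with $s\in\Gamma_T$.*
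3. *If $L$ is the loss of a pen $A$, then $|u_T(0)-\ell_\infty|\le C_A\rho^T$ whenever $0\in\Gamma_T$, where $C_A$ may also depend on $A$.*

The proof has two ingredients. The shepherd can gather the flock near any point, with exponential tails. And near its minimum, the potential becomes so flat that these tails cost little. The first ingredient is a drift argument in the style of Hajek (1982). Put
$$\beta=\frac{\delta_0}{4r^2},\qquad\theta=1-\frac{\beta\delta_0}4,\qquad C_1=\frac2{1-\theta}.$$
We will use the elementary inequality
$$|x+\xi|\le|x|+\frac{x\cdot\xi}{|x|}+\frac{|\xi|^2}{2|x|}\qquad(x\ne0). \tag{4}$$

**Lemma 5.** *Suppose that $c\ge0$ and $u_k(x)\le\alpha+ce^{\beta|x-y|}$ for all $x\in\Gamma_k$. Then for $T\ge k$ and $s\in\Gamma_T$,*
$$u_T(s)\le\alpha+c\bigl(\theta^{T-k}e^{\beta|s-y|}+C_1\bigr).$$
*In particular, $\ell_\infty\le\alpha+cC_1$.*

**Proof:** Let $V(s)=e^{\beta|s-y|}$ and $x=s-y$. If $|x|\ge r^2/\delta_0$, choose $a=-\delta_0x/|x|$ in Lemma 1. Under any distribution with mean $a$, the increment $I=|x+z|-|x|$ satisfies $|I|\le r$ and, by Eq. (4), $\mathrm EI\le-\delta_0/2$. Since $\beta r\le1/4$,
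$$\mathrm Ee^{\beta I}\le1-\beta\delta_0/2+\beta^2r^2=\theta .$$
If $|x|<r^2/\delta_0$, then $V\le e^{1/2}<2$ on $s+B$. So $\Psi V\le\theta V+2$ everywhere, and $\Psi^tV\le\theta^tV+C_1$ by induction. This gives the first claim. For the second, fix $s\in\Gamma$ and let $T\to\infty$ with $\Gamma_T=\Gamma$. □

For the second ingredient we need a strict form of Minkowski's inequality.

**Lemma 6.** *Let $X,Y\ge0$ be random variables and $y,\varepsilon\ge0$ numbers with $\mathrm EY^2\le y^2$ and $X\le Y+\varepsilon$. Then $\sqrt{\mathrm EX^2}\le y+\varepsilon$. If, for some $0<\eta\le1$, we also have $X\le(1-\eta)(y+\varepsilon)$ with probability at least $\eta$, then*
$$\sqrt{\mathrm EX^2}\le y+(1-\eta^3/8)\varepsilon .$$

**Proof:** The first claim is Minkowski's inequality. For the second, let $N=\sqrt{\mathrm EX^2}$. We may assume $N>(1-\eta/2)(y+\varepsilon)$. Then $X\le(1-\eta/2)N$ with probability at least $\eta$, so
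$$2N(N-\mathrm EX)=\mathrm E(N-X)^2\ge\eta^3N^2/4 .$$
Thus $\mathrm EX\le(1-\eta^3/8)N$. By Cauchy–Schwarz,
$$N^2\le\mathrm E[X(Y+\varepsilon)]\le Ny+(1-\eta^3/8)N\varepsilon.\qquad\square$$

Let $H(d)=c_0e^{-\beta|d|}$, where $c_0\in(0,1]$ is chosen below. We call a nonnegative function $f$ on $\Gamma_k$ *$\varepsilon$-regular* if
$$\sqrt{H(d)f(s+d)}\le\sqrt{f(s)}+\varepsilon\qquad\text{for all }s\in\Gamma_k,\ d\in\Lambda. \tag{5}$$
The next lemma says that playing the game improves regularity. Comparing two coupled plays is a familiar way to prove regularity for stochastic games (Luiro & Parviainen, 2018) and Harnack inequalities for diffusions (Arnaudon, Thalmaier, & Wang, 2006). The square roots in Eq. (5) are what make the error contract by a fixed factor.

**Lemma 7.** *There are $j\ge1$, $c_0\in(0,1]$ and $\gamma\in(0,1)$, depending only on $B,\delta,p$, such that if $f$ is $\varepsilon$-regular on $\Gamma_k$, then $\Psi^jf$ is $(1-\gamma)\varepsilon$-regular on $\Gamma_{k+j}$.*

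**Proof:** Fix $d\in\Lambda$. Given $s$, let $a$ attain the minimum in Lemma 1 at $s$. Among distributions with mean $a$, choose one maximizing $\mathrm Ef(s+d+z)$, and draw $z$ from it. Then
$$\mathrm Ef(s+z)\le\Psi f(s),\qquad\Psi f(s+d)\le\mathrm Ef(s+d+z). \tag{6}$$
Put
$$X=\sqrt{H(d)f(s+d+z)},\qquad Y=\sqrt{f(s+z)},\qquad y=\sqrt{\Psi f(s)}.$$
By the first part of Lemma 6, if a nonnegative function satisfies Eq. (5) for one particular $d$ and all $s$, then so does its image under $\Psi$. It is therefore enough to gain the factor $1-\gamma$, for each $d$, at some time within $j$ steps.

*Large $d$.* Let $v=d/|d|$, and draw $z'$ from $\nu_a$ independently of $z$. The variable $v\cdot(z'-a)$ has mean zero. It is at least $\mu/\sqrt n$ with probability at least $\kappa$, because the convex hull of $B$ contains the Euclidean ball of that radius about $a$. Since $e^t-1-t$ is nonnegative, and is at least $t^2/2$ for $t\ge0$,
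$$\mathrm E_{z'}e^{\beta v\cdot(z'-a)}\ge1+\frac{\kappa\beta^2\mu^2}{2n}.$$
Write the right side as $e^{3\beta\chi}$, where $\chi>0$. Let $R_0=2r^2/\chi$, and suppose that $|d|\ge R_0$.

The variable $v\cdot(z-a)$ has mean zero and is at least $-2r$. So the event $v\cdot(z-a)\le\chi$ has probability at least $\chi/(\chi+2r)$. On this event, Eq. (4) gives $|d+z-z'|\le|d|+2\chi-v\cdot(z'-a)$, and hence
$$\mathrm E_{z'}H(d+z-z')\ge e^{\beta\chi}H(d).$$
On the other hand, regularity at the point $s+z'$ gives
$$H(d+z-z')\,f(s+d+z)\le\bigl(\sqrt{f(s+z')}+\varepsilon\bigr)^2 .$$
We average this over $z'$. By the choice of $a$ we have $\mathrm Ef(s+z')\le y^2$, so the right side averages to at most $(y+\varepsilon)^2$. Thus $X\le e^{-\beta\chi/2}(y+\varepsilon)$ on the event above. Lemma 6 and Eq. (6) now give the gain in one step, with
$$\eta=\min\Bigl\{\tfrac12,\ \frac{\chi}{\chi+2r},\ 1-e^{-\beta\chi/2}\Bigr\},\qquad\gamma=\eta^3/8 .$$
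None of these constants depends on $c_0$ or $j$.

*Small $d$.* Suppose that $|d|<R_0$. Make the choice leading to Eq. (6) $j$ times in succession: first at $s$ for $\Psi^{j-1}f$, then at $s+z_1$ for $\Psi^{j-2}f$, and so on. This produces moves $z_1,\dots,z_j$ with conditional means $a_1,\dots,a_j\in K$. Their sum $x$ satisfies
$$\mathrm Ef(s+x)\le\Psi^jf(s),\qquad\Psi^jf(s+d)\le\mathrm Ef(s+d+x).$$
Since $\mathrm E|x-\sum a_i|^2\le jr^2$, we have $|x-\sum a_i|\le2r\sqrt j$ with probability at least $3/4$. Fix $j$ so large that this implies $(d+x)/j\in K'$ for all $|d|<R_0$, and that Lemma 2 applies. On this event $d+x\in jB$, so by Eq. (3),
$$f(s+d+x)\le\kappa^{-j}\Psi^jf(s).$$
Set $c_0=\kappa^j/4$. Define $X,Y,y$ as before, with $x$ in place of $z$ and $\Psi^j$ in place of $\Psi$. Then $X\le y/2$ with probability at least $3/4$, and Lemma 6 again gives the gain. □

**Proof of Theorem 4:** With $j$ as in Lemma 7, let
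$$f_i=u_{ij}-\ell_{ij},\qquad G_i=\ell_\infty-\ell_{ij},\qquad\Delta_i=G_i-G_{i+1}\ge0 .$$
Then $f_i\ge0$ on $\Gamma_{ij}$, and $f_{i+1}=\Psi^jf_i-\Delta_i$. The function $f_0$ is $1$-regular. If $f_i$ is $\varepsilon$-regular, then by Lemma 7, $f_{i+1}$ is $\bigl((1-\gamma)\varepsilon+\sqrt{\Delta_i}\bigr)$-regular. By convexity, the square of this number is at most $(1-\gamma)\varepsilon^2+\Delta_i/\gamma$. So $f_i$ is $\sqrt{E_i}$-regular, where
$$E_0=1,\qquad E_{i+1}=(1-\gamma)E_i+\Delta_i/\gamma .$$
In other words, for all $x,y\in\Gamma_{ij}$,
$$u_{ij}(x)\le\ell_{ij}+c_0^{-1}\bigl(\sqrt{f_i(y)}+\sqrt{E_i}\bigr)^2e^{\beta|x-y|}. \tag{7}$$
We can make $f_i(y)$ arbitrarily small, so Lemma 5 gives $G_i\le C_1E_i/c_0$.

Now put $Z_i=E_i+G_i/\gamma$. Then
$$Z_{i+1}=Z_i-\gamma E_i,\qquad Z_i\le\Bigl(1+\frac{C_1}{c_0\gamma}\Bigr)E_i,\qquad Z_0\le1+\frac1\gamma.$$
Hence $Z_i$ decreases geometrically, at a rate independent of $L$. Since $\ell_k$ is monotone, Part 1 follows.

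For Part 2, Eq. (7) and Lemma 5 give $\limsup_Tu_T(s)\le\ell_\infty+C_1E_i/c_0$ for every $i$, and $E_i\to0$. In the other direction, $u_T(s)\ge\ell_T$.

For Part 3, the lower bound follows from Part 1. For the upper bound, let the pen lie within distance $R$ of the origin, and let $ij\le T$. If $u_{ij}$ is identically $1$ on $\Gamma_{ij}$, there is nothing to prove. Otherwise it attains its minimum at some $y$ with $|y|\le R+ijr$, and so
$$u_T(0)\le\ell_\infty+c_0^{-1}E_i\bigl(\theta^{T-ij}e^{\beta(R+ijr)}+C_1\bigr).$$
Take $i=\lfloor cT\rfloor$, with $c>0$ small enough that $\theta^{T-ij}e^{\beta ijr}\le1$, and enlarge $\rho$ if necessary. □

By (S1), OS approaches the floor in long games. No shepherd with a large flock does appreciably better.

**Corollary 8.** *In a lattice game, for each $\varepsilon>0$ there are $m_0$ and $k$, independent of $L$ and $T$, such that the adversary can force a loss of at least $\ell_\infty-\varepsilon$ whenever $m\ge m_0$, $T\ge k$ and $0\in\Gamma_T$.*

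**Proof:** Choose $k\ge1$ with $C\rho^k\le\varepsilon/2$. The adversary plays any legal moves until $k$ rounds remain, when the average potential is at least $\ell_k$. It then uses (S2) with $\eta=\varepsilon/(2k)$. □

We record one more consequence. Suppose that $u_k\le\alpha\le1$ at all points of $\Gamma_k$ in some ball of radius $R$. Then Lemma 5, with $c=(1-\alpha)e^{-\beta R}$, gives
$$\ell_\infty\le\alpha+(1-\alpha)C_1e^{-\beta R}. \tag{8}$$

**Corollary 9.** *In a lattice game with a pen, $\ell_\infty<1$ if and only if, for every $R$, some $A_k$ contains all points of $\Gamma_k$ in a ball of radius $R$.*

**Proof:** Necessity follows from Part 2 of Theorem 4. For sufficiency, use Eq. (8) with $C_1e^{-\beta R}<1$. □

## 5. A lower bound

We now show that no algorithm can tell whether the floor is trivial. Throughout this section, $n=p=2$.

**Theorem 10.** *From a Turing machine one can compute a finite set $B\subset\mathbb Z^2$ and a rational $\delta>0$, satisfying Eq. (1) and with $\Lambda=\mathbb Z^2$, such that the following holds for the pen $\{0,1,2\}\times\{1\}$.*

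1. *If the machine does not halt, then $\phi_0(0)=1$ for every $T$. For all $m$ and $T$, the adversary can make every chip finish outside the pen.*
2. *If the machine halts, then $\ell_\infty<1$. For all sufficiently large $T$ and all $m$, OS pens at least a fraction $(1-\ell_\infty)/2$ of the chips.*

*The same holds for one fixed pair $(B,\delta)$ if the pen, instead of the moves, is computed from the machine.*

By Corollary 9, we want the sets $A_k$ to remain thin while the machine runs, and to contain large squares if it halts. We first show that two rounds of a game can carry out a simple kind of pattern replacement.

Identify $\mathbb Z$ with row $0$ of $\mathbb Z^2$. For $X\subseteq\mathbb Z^2$ and an integer $a\ge1$, let
$$\partial_aX=\{x\in X:x+(a,0)\in X\}.$$
These operators commute and act on each row separately. A *wire* is a triple $(a,b,o)$ consisting of two positive integers, its *keys*, and an *offset* $o\in\mathbb Z^2$. A list of wires defines a map
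$$F(X)=\bigcup_{(a,b,o)}(\partial_a\partial_bX+o),$$
which is monotone and commutes with translations. Let $D$ be an upper bound on the keys. We call $X$ *clean* if it lies in row $0$ and $\partial_a\partial_b\partial_cX=\emptyset$ for all $1\le a,b,c\le D$.

**Lemma 11.** *From a list of $W\ge2$ wires one can compute a finite $B\subset\mathbb Z^2$ and a rational $\delta>0$ satisfying Eq. (1), such that $\Lambda$ contains all differences of offsets and, for every pen $A$:*

1. *$A_{2t}\supseteq F^t(A)$ for all $t\ge0$.*
2. *If $F^t(A)$ is clean for all $t\ge0$, then no $A_k$ meets row $-1$.*

**Proof:** The moves will be the vertices of a large regular polygon, each perturbed and doubled. Every wire is assigned to two opposite vertices.

Let $x_1,\dots,x_{2W}$ be the vertices of a regular polygon on the unit circle, with $x_{i+W}=-x_i$. Call an unordered pair $\{i,j\}$, possibly with $i=j$, *unmatched* if $x_i\ne-x_j$. The sums $x_i+x_j$ over unmatched pairs are nonzero and distinct, since a chord other than a diameter is determined by its midpoint. Rotate the polygon so that these sums have distinct nonzero second coordinates. This excludes only finitely many angles, so we can take all coordinates to be algebraic.

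For the $i$th wire $(a_i,b_i,o_i)$, let $t_i$ be a lattice point nearest to $Nx_i$, and put
$$t_{i+W}=-t_i-o_i,\qquad d_i=a_i,\qquad d_{i+W}=b_i.$$
Fix a rational $\lambda$ with $\cos(\pi/W)<\lambda<\cos(\pi/(2W))$, and define
$$U_i=\{t_i,\ t_i+(d_i,0)\},\qquad B=\bigcup_{i=1}^{2W}U_i,\qquad\delta=\lambda N.$$
The points of $U_i$ lie within a distance of $Nx_i$ that is bounded independently of $N$. Adjacent vertices are an angle $\pi/W$ apart, and every direction is within $\pi/(2W)$ of a vertex. So for a sufficiently large integer $N$, which can be computed:

- (a) $B_{x_i}=U_i$ for every $i$.
- (b) For every unit vector $v$ there is an $i$ with $v\cdot z\ge\delta+1$ for both $z\in U_i$.
- (c) The points $t_i$ lie in distinct rows, and so do the points $t_i+t_j$ for unmatched pairs. None of these rows is $-1$, $0$ or $1$.

Property (b) gives Eq. (1) with $\mu=1$. Each $-o_i$ is a sum of two moves, so differences of offsets lie in $\Lambda$. By (a), (b) and Lemma 3,
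$$A_{k+1}=\bigcup_i(\partial_{d_i}A_k-t_i). \tag{9}$$
Consequently,
$$A_{k+2}\supseteq\bigcup_{i,j}(\partial_{d_i}\partial_{d_j}A_k-t_i-t_j).$$
The terms from opposite vertices form $F(A_k)$, which proves Part 1.

For Part 2, we show by induction that $A_{2t}=S\cup J$, where $S=F^t(A)$, the set $J$ avoids rows $-1,0,1$, and $\partial_aJ=\emptyset$ for all $a\le D$. This holds for $t=0$. Given such a decomposition, Eq. (9) becomes
$$A_{2t+1}=\bigcup_i(\partial_{d_i}S-t_i).$$
By (c), these pieces lie in distinct rows, none of which is row $-1$. The next step therefore acts on each piece separately:
$$A_{2t+2}=F(S)\ \cup\bigcup_{\{i,j\}\text{ unmatched}}(\partial_{d_i}\partial_{d_j}S-t_i-t_j).$$
By (c), the unmatched pieces lie in distinct rows other than $-1,0,1$. Because $S$ is clean, every $\partial_a$ with $a\le D$ maps each of them to the empty set. This completes the induction. □

**Proof of Theorem 10:** We encode a cellular automaton by wires and apply Lemma 11.

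*The automaton.* There is a finite alphabet, with a blank $\sqcup$ and a halting letter $\mathsf H$, and a rule $f$ on pairs of letters, for which the halting problem reduces to the following question. Starting from a given word, does iteration of
$$\sigma_1\cdots\sigma_l\ \longmapsto\ f(\sqcup,\sigma_1)\,f(\sigma_1,\sigma_2)\cdots f(\sigma_l,\sqcup)$$
ever produce a word containing $\mathsf H$? To see this, write a universal Turing machine as a three-neighbor cellular automaton (see Smith, 1971) and split each step in two. The first half stores two adjacent letters as one, a pair of blanks being a blank. The second applies the three-neighbor rule to two overlapping pairs.

We enclose every word between two new letters $\triangleleft$ and $\triangleright$, which $f$ reads as blanks. One step then takes $\sigma_0\cdots\sigma_l$, with $\sigma_0=\triangleleft$ and $\sigma_l=\triangleright$, to
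$$\triangleleft\ f(\sigma_0,\sigma_1)\cdots f(\sigma_{l-1},\sigma_l)\ \triangleright .$$

*The encoding.* Number all the letters $1,\dots,Q$, and put
$$g(\sigma)=2\sigma,\qquad h(\sigma)=6Q+2\sigma,\qquad D=10Q,\qquad M=20Q.$$
A pair of letters is represented by the four-point *cluster*
$$P(\sigma,\tau)=\{\pm g(\sigma),\ \pm h(\tau)\}\subset\mathbb Z .$$
The word $\sigma_0\cdots\sigma_l$ present at time $t$ is represented by
$$S_t=\bigcup_{i=0}^{l-1}\bigl((2i-t)M+P(\sigma_i,\sigma_{i+1})\bigr).$$
All points of $S_t$ are even, and different clusters are at least $24Q>D$ apart.

Each $S_t$ is clean. Indeed, suppose that $x+\{0,a\}+\{0,b\}+\{0,c\}\subseteq S_t$ with $a\le b\le c\le D$. This set lies in a single cluster. If $a<c$, it has at least five points, since
$$0<a<a+b<b+c<a+b+c.$$
If $a=c$, it is a four-term arithmetic progression. Neither is possible, because a cluster has four points and $h(\tau)>3g(\sigma)$.

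*The wires.* For each pair $(\sigma,\tau)$, let $\omega=f(\sigma,\tau)$, and let $O(\sigma,\tau)\subset\mathbb Z^2$ consist of

- the four points $M\pm g(\omega)$ and $-M\pm h(\omega)$;
- the two points $-M\pm g(\triangleleft)$, if $\sigma=\triangleleft$;
- the two points $M\pm h(\triangleright)$, if $\tau=\triangleright$;
- the points of $P(\sigma,\tau)+\{0,1\}^2$, if $\sigma=\mathsf H$.

For each $x\in O(\sigma,\tau)$ we include the wire
$$\bigl(h(\tau)-g(\sigma),\ \ h(\tau)+g(\sigma),\ \ x+(h(\tau),0)\bigr).$$
Its keys $a<b\le D$ satisfy $\{0,a,b,a+b\}=h(\tau)+P(\sigma,\tau)$. Different pairs of letters give clusters that are not translates of one another. Hence $\partial_a\partial_bS_t$ consists exactly of the leftmost points of the clusters of type $(\sigma,\tau)$.

It follows that $F$ replaces each cluster $y+P(\sigma,\tau)$ of $S_t$ by $y+O(\sigma,\tau)$. The new letter $\omega$ becomes the second letter of the cluster centered at $y-M$ and the first letter of the cluster centered at $y+M$. The two outermost clusters also receive their end markers. Thus $F(S_t)=S_{t+1}$ as long as the word at time $t$ does not contain $\mathsf H$.

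*The two cases.* Apply Lemma 11, taking $A=S_0$ for now. Among the offsets for $\sigma=\mathsf H$ are some that differ by $(1,0)$ and some that differ by $(0,1)$, so $\Lambda=\mathbb Z^2$.

If $\mathsf H$ never appears, then every $F^t(A)=S_t$ is clean, and no $A_k$ meets row $-1$.

If $\mathsf H$ first appears at time $t$, then $F^t(A)$ contains a translate of some $P=P(\mathsf H,\tau)$. We have $F(P)\supseteq P+\{0,1\}^2$, and so $F^i(P)\supseteq P+\{0,\dots,i\}^2$ for all $i$. By Lemma 11, the sets $A_k$ contain arbitrarily large squares. Corollary 9 gives $\ell_\infty<1$.

Now move the pen up by one row. This leaves the floor unchanged. In the nonhalting case, it ensures that the origin belongs to no $A_k$. Parts 1 and 2 then follow from Lemma 3, Theorem 4 and (S1). The wires so far do not depend on the initial word, so this proves the version with fixed $(B,\delta)$.

*The three-point pen.* Add the wires $(1,1,x)$ for $x\in S_0$, and start instead from $A=\{0,1,2\}$. This set is clean. The old wires produce nothing from it, since each needs four points. As $\partial_1\partial_1A=\{0\}$, we get $F(A)=S_0$. The new wires produce nothing from any $S_t$, whose points are all even. The preceding argument therefore applies with a delay of one step, and moving the pen up gives $\{0,1,2\}\times\{1\}$. □

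In particular, no algorithm can express $\lim_T\phi_0(0)$, for all these games, in a form that can be tested for equality with $1$. This excludes, for instance, any procedure that outputs the limit as an algebraic number.

## 6. Computational methods

### 6.1. Approximating the floor

In the halting case of Theorem 10, the shepherd may save a very small fraction of the flock. The next result shows that any such construction must have this feature.

**Theorem 12.** *There is an algorithm that computes $\ell_\infty$ to within $\varepsilon$, given a rational $\varepsilon>0$, a coset $\Gamma$, and a lattice game with a pen, rational $\delta$ and $p\in\{1,2,\infty\}$.*

**Proof:** Eq. (2) is a first-order definition over the reals, so the values $u_k(s)$ are computable algebraic numbers. They equal $1$ outside a known finite set, so $\ell_k$ is computable too. The constants $\beta$ and $C_1$ are explicit. Choose $R$ with $C_1e^{-\beta R}\le\varepsilon/2$, and increase $k$ until
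$$u_k(s)\le\ell_k+\varepsilon/2\qquad\text{for all }s\in\Gamma_k\text{ with }|s|\le R.$$
The search ends by Theorem 4. Then $\ell_k\le\ell_\infty\le\ell_k+\varepsilon$ by Eq. (8). □

**Corollary 13.** *Among the games of Theorem 10 with $\ell_\infty<1$, neither $1/(1-\ell_\infty)$ nor the first horizon with $\phi_0(0)<1$ is bounded by a computable function of the description of the game.*

**Proof:** Either bound would decide the halting problem, the first through Theorem 12 and the second by evaluating $u_T(0)$ for finitely many $T$. □

### 6.2. Games on the line

Two dimensions are necessary in Theorem 10. On the line, a short game already reveals whether a long one is worth playing.

**Theorem 14.** *Consider a lattice game with $n=1$ and a pen $A\subseteq[-R,R]$, where $R$ is an integer. Let $k_0=R+2r$.*

1. *$\ell_\infty<1$ if and only if $A_{k_0}\supseteq\Gamma_{k_0}\cap[x-r,x+r]$ for some integer $x$ with $|x|\le r$.*
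2. *If $\phi_0(0)<1$ for some horizon $T\ge1$, then this holds for some $1\le T\le R+4r$.*

*In particular, for rational $\delta$, it is decidable whether $\ell_\infty<1$ and whether $\phi_0(0)<1$ for some horizon.*

**Proof:** Let $U_+=\{z\in B:z\ge\delta\}$ and $U_-=\{z\in B:z\le-\delta\}$. Both sets are nonempty. By Lemma 3, $s\in A_{k+1}$ if and only if $s+U_+\subseteq A_k$ or $s+U_-\subseteq A_k$.

We claim that if $s\in A_k$ and $s-k<-R$, then $k\ge1$ and $s+U_+\subseteq A_{k-1}$. We use induction on $k$. For $k=0$ the hypothesis is impossible. For $k\ge1$, we need only treat the case $s+U_-\subseteq A_{k-1}$. Each point of $s+U_-$ then satisfies the hypothesis for $k-1$, so $s+U_-+U_+\subseteq A_{k-2}$. Thus $(s+z)+U_-\subseteq A_{k-2}$ for every $z\in U_+$, which gives $s+z\in A_{k-1}$.

The claim and its mirror image show that
$$s\in A_k,\quad|s|\le2r,\quad k>k_0\quad\Longrightarrow\quad s+(U_+\cup U_-)\subseteq A_{k-1}. \tag{10}$$

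Suppose that $\ell_\infty<1$. By Theorem 4, $A_k\supseteq\Gamma_k\cap[x-r,x+r]$ for $x=0$ and some $k>k_0$. By Eq. (10), this inclusion persists when we decrease $k$ by one and add an element of $U_+\cup U_-$ to $x$. Using $U_+$ when $x\le0$ and $U_-$ otherwise keeps $|x|\le r$, so we can continue down to $k_0$.

Conversely, suppose that $A_k\supseteq\Gamma_k\cap[a,b]$ with $b-a\ge2r$. Then $A_{k+1}$ contains the points of $\Gamma_{k+1}$ in $[a-1,b-r]$, by means of $U_+$, and those in $[a+r,b+1]$, by means of $U_-$. These intervals cover $[a-1,b+1]$. So the interval grows without bound, and Corollary 9 gives $\ell_\infty<1$.

For Part 2, suppose that $0\in A_T$ with $T>k_0+2r$. Take $a\in U_+$ and $-b\in U_-$. Arrange $b$ moves of $a$ and $a$ moves of $-b$ into a closed walk from the origin, moving right exactly when the position is at most zero. The walk stays in $[-r,r]$ and has $a+b\le2r$ steps. By Eq. (10), $0\in A_{T-a-b}$, so $T$ was not the least such horizon. □

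### 6.3. Schapire's example

In Schapire's example, $B=\{-1,+1\}$, $\delta=0.1$, and the pen is $\{2,\dots,7\}$. For even horizons, only the points $2,4,6$ of the pen matter. By induction from Lemma 1, $u_k$ is a nondecreasing function of $|s-4|$ on $\Gamma_k$, and the best mean points toward $4$.

The distance from $4$ is then a Markov chain that steps from $0$ to $1$, and otherwise steps down with probability $0.55$ and up with probability $0.45$. Its stationary weights are $1$ at distance $0$ and $\frac{20}{11}(\frac9{11})^{d-1}$ at distance $d\ge1$. The floor is the stationary probability of $d\ge4$ given that $d$ is even. Odd horizons give the same calculation about the point $5$. Therefore
$$\lim_{T\to\infty}\phi_0(0)=(9/11)^3\approx0.548 .$$

This example also shows that the convergence in Part 1 of Theorem 4 cannot in general be faster than exponential. Run the chain from $0$ and from its stationary law on even distances, using the same coin flips. The second copy never falls below the first. If it starts at distance at least $4$ and the flips alternate up and down, then at even times only the first copy is in the pen. Hence, for even $k$,
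$$\ell_\infty-\ell_k\ge(9/11)^3(0.45\cdot0.55)^{k/2}.$$

## 7. Open problems

Our results assume positive drift and finitely many integer moves. When $\delta=0$, as in the games for expert prediction, the shepherd cannot gather the flock and Lemma 5 fails. Does $\phi_0(0)$ still converge along residue classes when the goal is a polyhedron?

Theorem 12 gives no bound on running time. What is the complexity of approximating the floor within a constant?

Finally, the moves in Theorem 10 were designed for the simulation. In Schapire's multiclass boosting game, $B=\{-1,+1\}^n$ and $p=1$, and the goal contains arbitrarily large balls, so the floor is zero by Eq. (8). For those moves and an arbitrary finite pen, is it decidable whether the floor is below one?
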